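# Normal Bayesian Bandits with a Common Variance: Under Geometric Discounting, Patience Favors the Less Known Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many independent normal sources with a common known variance and independent normal priors, sampled under geometric discounting. We prove that raising the discount factor always moves the comparison of two sources toward the one about which less is known. More precisely, the mixed derivative of the normal Gittins index in the prior information and the discount factor is strictly negative. This is the geometric-horizon form of a conjecture of Fahrenholtz (1982). It follows that each source is optimal on an interval of discount factors, which can fail when the variances differ. For a fixed number $n$ of trials his conjecture remains open in general. We settle his other question about that case: monotonicity of the optimal threshold in the information, true for $n=2$, fails for every $n\ge3$.

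## 1. INTRODUCTION AND LITERATURE REVIEW

An experimenter who expects to go on longer ought to be more willing to try something unfamiliar. This paper asks whether the Bayes strategy really behaves in that way. The setting is as follows:

i) there are finitely many independent normal sources, each with known variance one;

ii) the mean of source $i$ has a $N(\mu_i,1/I_i)$ prior, independently of the others;

iii) one source is sampled at each stage, with the aim of maximizing the expected sum of the observations;

iv) the number of stages is either a fixed $n$ or geometric. In the second case stage $t=0,1,\dots$ carries the weight $\beta^t$, where $0<\beta<1$.

The number $I_i$ is called the information on source $i$.

Fahrenholtz (1982), following the Bernoulli analysis of Berry (1972), treated two sources X and Y with fixed $n$. He showed that X is optimal exactly when $\mu_1-\mu_2$ is at least a threshold $\delta^n(I_1,I_2)$, and he left two questions open. Does the threshold increase with the horizon when $I_1>I_2$ (his section 2.9)? Does the advantage of X decrease in $I_1$ for every $n$, as it does for $n=2$ (his Theorem 2.5.2)?

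For a geometric horizon, Gittins and Jones (1974) showed that one should sample a source of largest index. The index of a normal source has the form $\mu+\gamma(I,\beta)$, and the effect of each argument separately is known. Kelly (1981) shows that indices increase with $\beta$, and Quah and Strulovici (2013) give general conditions under which patience delays stopping. Gittins and Wang (1992), Yao (2006) and Yu (2011) show that $\gamma$ decreases in $I$.

These results determine the effect of patience when one of two sources is known. When both are unknown, both indices rise with $\beta$, and one must compare the rates. The diffusion approximations of Bather (1983) and Chang and Lai (1987), and the limit theorem of Russo (2021), describe $\gamma$ as $\beta\to1$. We know of no earlier result that compares the rates at a given $\beta$.

Chapter 2 proves that

$$\frac{\partial^2\gamma}{\partial I\,\partial\beta}(I,\beta)<0\qquad\text{for all } I>0,\ 0<\beta<1 .$$

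This answers the first question for geometric horizons and any number of sources. As $\beta$ grows, the optimal choice passes through sources of decreasing information and decreasing mean, and never returns to one that has ceased to be optimal. We show that the common variance is needed for this conclusion. We also deduce that the discounted index of a Wiener source is convex in its prior standard deviation.

Chapter 3 returns to fixed $n$. There the first question is answered only when the informations are far apart. The second has a negative answer for every $n\ge3$: if the prior on Y is vague enough, more uncertainty about X can be a reason not to sample X.

## 2. GEOMETRIC HORIZON

### 2.1. Background

Section 2.2 defines the index. Section 2.3 writes $-\partial\gamma/\partial I$ as the mean of an increasing function of a random walk, conditioned to stay above a barrier for a random length of time. The barrier is built from differences of $\gamma$ at larger informations. Section 2.4 gives three comparison lemmas for such walks.

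Section 2.5 contains the main argument. If the theorem holds at larger informations, patience raises the barrier and so raises the conditioned walk. A higher barrier might also shorten the conditioned lifetime. The central step, Lemma 2.5.1, uses optimality of the barrier to show that the direct effect of patience outweighs this. The theorem then propagates from large informations to small ones. Section 2.6 draws the consequences.

### 2.2. Posterior Means and the Index

One observation changes $(\mu,I)$ into $(\mu+s(I)Z,\ I+1)$, where $Z$ is standard normal under the marginal distribution and

$$s(I)=(I(I+1))^{-1/2}. \tag{2.2.1}$$

The proof requires us to allow other functions $s$ as well.

**Definition 2.2.1:** A *schedule* is a positive, continuously differentiable function $s$ on $(0,\infty)$ for which $\omega=-s'/s$ is positive and nonincreasing.

The function 2.2.1 is a schedule, with $\omega(I)=\frac12\{I^{-1}+(I+1)^{-1}\}$.

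Let $Z_1,Z_2,\dots$ be independent standard normal variables. For any schedule put

$$S_t=\sum_{j=1}^t s(I+j-1)Z_j,\qquad 
\gamma(I,\beta)=\sup_\tau\frac{E\sum_{t<\tau}\beta^tS_t}{E\sum_{t<\tau}\beta^t}. \tag{2.2.2}$$

Sums over $t$ start at zero, and $\tau$ ranges over stopping times of $(Z_j)$ with $1\le\tau\le\infty$. We have

$$E|S_t|\le s(I)\sqrt t,\qquad 0\le\gamma(I,\beta)\le s(I)\sum_t\beta^t\sqrt t. \tag{2.2.3}$$

We use the index theorem in the following form (Gittins and Jones 1974; Gittins, Glazebrook and Weber 2011). Take the schedule 2.2.1. A source with variance $\sigma^2$ and prior $N(\mu,v)$ has index $\mu+\sigma\gamma(\sigma^2/v,\beta)$, and a source is an optimal first choice if and only if its index is largest.

We usually suppress $\beta$, and write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Define

$$q(x,I)=\sup_\tau E\sum_{t<\tau}\beta^t(x+S_t). \tag{2.2.4}$$

As a function of $x$ this is convex, with slopes in $[1,(1-\beta)^{-1}]$, and its only zero is $x=-\gamma(I)$. Discounted dynamic programming gives

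$$q(x,I)=x+\beta E\,q(x+s(I)Z,I+1)^+, \tag{2.2.5}$$

and shows that the supremum in 2.2.4 is attained by

$$\tau=\inf\{t\ge1:\ x+S_t+\gamma(I+t)\le0\}. \tag{2.2.6}$$

### 2.3. Derivatives of the Index

Subscripts $x$ and $I$ denote partial derivatives, and a dot denotes the derivative in $\log\beta$. With $\omega_j=\omega(I+j-1)$, set $L_0=0$ and

$$L_t=-\frac{\partial S_t}{\partial I}=\sum_{j=1}^t\omega_j(S_j-S_{j-1})
=\sum_{j=1}^{t-1}(\omega_j-\omega_{j+1})S_j+\omega_tS_t. \tag{2.3.1}$$

Thus $(L_t)$ is a martingale. By Definition 2.2.1, $L_t$ is a nondecreasing function of $(S_1,\dots,S_t)$.

The first lemma is an envelope theorem of the usual kind (Milgrom and Segal 2002).

**Lemma 2.3.1:** The functions $q$ and $\gamma$ are continuously differentiable. With $\tau$ as in 2.2.6,

$$q_x=E\sum_{t<\tau}\beta^t,\qquad q_I=-E\sum_{t<\tau}\beta^tL_t,\qquad 
\dot q=E\sum_{1\le u<\tau}\beta^u q(x+S_u,I+u).$$

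**Proof:** Let $z=(x,I,\log\beta)$. For a stopping time $\tau$, held fixed as a function of $(Z_j)$, let $F_\tau(z)$ be the expectation in 2.2.4. Its gradient is

$$\nabla F_\tau(z)=\sum_t\beta^tE\big[(1,\,-L_t,\,t(x+S_t));\ \tau>t\big].$$

This is locally bounded, uniformly in $\tau$. Hence $q$ is locally Lipschitz. Since its slope in $x$ is at least one, $\gamma$ is continuous.

Let $\tau(z)$ be the rule 2.2.6. The variables $S_j$, $j\ge1$, have no atoms, so the indicator of $\{\tau(z')>t\}$ tends almost surely to that of $\{\tau(z)>t\}$ as $z'\to z$. By dominated convergence, $\nabla F_{\tau(z')}(z'')\to\nabla F_{\tau(z)}(z)$ as $z',z''\to z$. Optimality gives

$$F_{\tau(z)}(z')-F_{\tau(z)}(z)\le q(z')-q(z)\le F_{\tau(z')}(z')-F_{\tau(z')}(z).$$

The mean value theorem now shows that $q$ has the continuous gradient $\nabla F_{\tau(z)}(z)$.

To obtain the stated form of $\dot q$, write $t=\sum_{u=1}^t1$ and interchange the sums. On $\{\tau>u\}$, the conditional expectation at time $u$ of $\sum_{u\le t<\tau}\beta^{t-u}(x+S_t)$ is $q(x+S_u,I+u)$. Finally, the implicit function theorem applies to $q(-\gamma(I),I)=0$. Q.E.D.

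For a barrier $b=(b_1,b_2,\dots)$ let

$$A_t(b)=\{S_j>b_j\text{ for }1\le j\le t\},$$

with $A_0(b)$ the sure event. Fix $I$ and $\beta$, and start the walk at its indifference point. We write

$$\gamma_t=\gamma(I+t),\qquad x_t=S_t-\gamma_0,\qquad c_t=\gamma_0-\gamma_t,\qquad A_t=A_t(c).$$

Then $A_t$ is the event that the optimal rule has not stopped by time $t$. Put

$$p_t=P(A_t),\qquad N=\sum_t\beta^tp_t,\qquad \pi_t=\beta^tp_t/N,$$

$$m_t=E[L_t\mid A_t],\qquad G_t=E[q(x_t,I+t)\mid A_t].$$

The distribution $(\pi_t)$ is that of an independent geometric time, given that the walk survives through it. Note that $G_0=0$ and that $G_t>0$ for $t\ge1$. Differentiating $q(-\gamma(I),I)=0$ gives the following.

**Corollary 2.3.2:**

$$-\gamma_I(I)=\sum_t\pi_tm_t,\qquad \dot\gamma(I)=\sum_t\pi_tG_t>0 .$$

The next lemma justifies a second differentiation.

**Lemma 2.3.3:**

i) The derivatives $q_{xx}$ and $\dot q_x$ exist and are continuous. They are bounded in $x$, locally uniformly in $(I,\beta)$.

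ii) The derivative $\dot\gamma_I$ exists, is continuous, and may be found by differentiating $-\sum_t\pi_tm_t$ term by term.

iii) Both mixed derivatives may be taken in either order.

iv) As $t\to\infty$, $\dot\pi_t=O(t\beta^t)$ and $m_t=O(t)$.

**Proof:** Let $\varphi_j$ be the density of $S_j$. For $U=1$ or $U=L_t$,

$$\Big|\frac{\partial}{\partial b_j}E[U;A_t(b)]\Big|\le\varphi_j(b_j)\,E\big[\,|U|\ \big|\ S_j=b_j\big].$$

Normal regression gives $E[\,|L_t|\mid S_j=y]\le \operatorname{sd}(L_t)\{1+|y|/\operatorname{sd}(S_j)\}$. Also $\operatorname{sd}(S_j)\ge s(I)$ and $\operatorname{sd}(L_t)\le\omega(I)s(I)\sqrt t$. The partial derivatives above are therefore $O(1)$ for $U=1$ and $O(\sqrt t)$ for $U=L_t$, uniformly in $j$ and $b$. They are continuous in $(b,I)$.

By 2.2.3 and Lemma 2.3.1, the numbers $\dot\gamma_j$ are bounded uniformly in $j$, locally in $(I,\beta)$. Now $q_x=\sum_t\beta^tP(A_t(b))$ with $b_j=-x-\gamma_j$, and

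$$-\gamma_I=\frac{\sum_t\beta^tE[L_t;A_t(c)]}{\sum_t\beta^tP(A_t(c))}.$$

After differentiation in $x$ or $\log\beta$, the terms of these series are bounded by $\beta^t$ times a polynomial in $t$. This proves i), ii) and the bound on $\dot\pi_t$. Part iii) is Schwarz's theorem.

For $t\ge1$, the event $A_t$ contains $\{S_1>\gamma_0,\ Z_2>0,\dots,Z_t>0\}$, so $\log(1/p_t)=O(t)$. Jensen's inequality gives $e^{\lambda m_t}\le Ee^{\lambda L_t}/p_t$ for every real $\lambda$. Hence

$$|m_t|\le\operatorname{sd}(L_t)\sqrt{2\log(1/p_t)}=O(t).$$

Q.E.D.

### 2.4. Walks Conditioned to Stay Above a Barrier

We use three classical facts.

i) Suppose a density $f$ on $\mathbb R^t$ satisfies $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$. Then any two nondecreasing square integrable functions have nonnegative covariance under $f$ (Fortuin, Kasteleyn and Ginibre 1971; Karlin and Rinott 1980).

ii) Marginals of a log-concave density are log-concave (Prékopa 1973).

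iii) If the ratio of two densities on the line is nondecreasing, the first is stochastically larger. The ratio remains nondecreasing after both are convolved with the same normal density (Karlin 1968).

The first lemma says that raising the barrier raises the conditioned walk.

**Lemma 2.4.1:**

i) If $U$ is a nondecreasing square integrable function of $(S_1,\dots,S_t)$, then $E[U\mid A_t(b)]$ is nondecreasing in each $b_j\in[-\infty,\infty)$.

ii) $0=m_0<m_1\le m_2\le\cdots$.

**Proof:** The logarithm of the joint density of $(S_1,\dots,S_t)$ has nonnegative mixed partial derivatives. So this density satisfies the lattice inequality, and so does its restriction to the orthant $A_t(b)$. If $b'\ge b$, the indicator of $A_t(b')$ is nondecreasing. Its covariance with $U$ given $A_t(b)$ is nonnegative, which proves i).

Raising $b_{t+1}$ from $-\infty$ to $c_{t+1}$ gives

$$m_{t+1}\ge E[L_{t+1}\mid A_t]=m_t.$$

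Finally, $m_1=\omega_1E[S_1\mid S_1>c_1]>0$. Q.E.D.

With Corollary 2.3.2 this recovers the known fact that $\gamma$ is strictly decreasing in $I$.

Next we lower the barrier after a given time. Fix $t\ge0$ and $\varepsilon>0$. Let $c^\varepsilon_j=c_j$ for $j\le t$ and $c_j^\varepsilon=c_j-\varepsilon$ for $j>t$. Put

$$r_u=\frac{P(A_u(c^\varepsilon))}{p_u}\quad(u\ge0),\qquad 
G_u^\varepsilon=E[q(x_u+\varepsilon,I+u)\mid A_u(c^\varepsilon)]\quad(u>t).$$

**Lemma 2.4.2:** We have $1=r_0=\dots=r_t\le r_{t+1}\le r_{t+2}\le\cdots$, and $G_u^\varepsilon\ge G_u$ for $u>t$.

**Proof:** For $u>t$, let $f_u^\varepsilon$ be the density of the height $S_u-c_u^\varepsilon$ given $A_{u-1}(c^\varepsilon)$. Let $f_u^0$ be the corresponding density for $c$. We claim that $f_u^\varepsilon/f_u^0$ is nondecreasing.

The density $f_{t+1}^0$ is positive. It is log-concave, being a marginal of a normal density restricted to a convex set. Since $f_{t+1}^\varepsilon(y)=f_{t+1}^0(y-\varepsilon)$, the claim holds for $u=t+1$.

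To pass from $u$ to $u+1$, each density is restricted to $y>0$, normalized, and convolved with the $N(c_u-c_{u+1},\,s(I+u)^2)$ density. These operations preserve a nondecreasing ratio, so the claim follows by induction.

In particular, $f_u^\varepsilon$ gives at least as much mass to $y>0$ as $f_u^0$ does. This says that $r_u\ge r_{u-1}$. The normalized restrictions to $y>0$ are also stochastically ordered. Integrating the increasing function $y\mapsto q(y-\gamma_u,I+u)$ against them gives $G_u^\varepsilon\ge G_u$. Q.E.D.

The last lemma of this section uses the optimality of $c$.

**Lemma 2.4.3:** $0=G_0\le G_1\le G_2\le\cdots$.

**Proof:** Taking $\tau=\infty$ in 2.2.4 gives $x\le(1-\beta)q(x,I+u)$. Equation 2.2.5 then gives

$$E\big[q(x_{u+1},I+u+1)^+\mid Z_1,\dots,Z_u\big]=\frac{q(x_u,I+u)-x_u}{\beta}\ge q(x_u,I+u).$$

On $A_u$, the quantity $q(x_{u+1},I+u+1)$ is positive exactly when $A_{u+1}$ occurs. Taking expectations given $A_u$ yields $(p_{u+1}/p_u)G_{u+1}\ge G_u$. Since $p_{u+1}\le p_u$ and $G_{u+1}\ge0$, the result follows. Q.E.D.

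### 2.5. The Mixed Derivative

The next two lemmas assume that, at the given $I$ and $\beta$,

$$\dot\gamma(I)\ge\dot\gamma(I+j)\qquad\text{for } j=1,2,\dots \tag{2.5.1}$$

Equivalently, $\dot c_j\ge0$ for all $j$. Let

$$\Pi_t=\sum_{u\ge t}\pi_u,\qquad H_t=\Pi_t/\pi_t .$$

Thus $1/H_t$ is the hazard rate of the conditioned lifetime. We show that patience does not raise this rate at any time.

**Lemma 2.5.1:** If 2.5.1 holds, then $\dot H_t\ge0$ for every $t$, and $\dot H_0>0$.

**Proof:** Fix $t$. By the Markov property and Lemma 2.3.1,

$$H_t=\sum_{u\ge t}\beta^{u-t}\frac{p_u}{p_t}=E\big[q_x(S_t-\gamma_0,\,I+t)\ \big|\ A_t(c)\big].$$

The discount factor enters through the barrier $c_1,\dots,c_t$ and through the integrand. The integrand is nondecreasing in $S_t$, because $q$ is convex. By Lemma 2.4.1 and 2.5.1, the motion of the barrier therefore contributes a nonnegative amount to $\dot H_t$.

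Define

$$h(x)=\dot q(x,I+t)-\dot\gamma_0\,q_x(x,I+t).$$

By Lemma 2.3.3, the derivative of the integrand in $\log\beta$ is $\dot q_x-\dot\gamma_0q_{xx}=h'(x_t)$, and $h'$ is bounded. Hence

$$\beta^tp_t\,\dot H_t\ge\Theta'(0),\qquad\text{where }\ \Theta(\varepsilon)=\beta^tE[h(x_t+\varepsilon);A_t]. \tag{2.5.2}$$

Restarting the optimal rule from $x_t+\varepsilon$ amounts to using the barrier $c^\varepsilon$. The formulas of Lemma 2.3.1 thus give

$$\Theta(\varepsilon)=-\dot\gamma_0\,\beta^tp_t+N\sum_{u>t}\pi_ur_u\,(G_u^\varepsilon-\dot\gamma_0).$$

By Lemma 2.4.2, $G_u^\varepsilon\ge G_u\ge0$ for $u>t$, and $r_u=1$ for $u\le t$. Therefore

$$\Theta(\varepsilon)-\Theta(0)\ge N\sum_{u\ge0}\pi_u(r_u-1)(G_u-\dot\gamma_0), \tag{2.5.3}$$

and the series converges absolutely.

Corollary 2.3.2 says that $\sum_u\pi_u(G_u-\dot\gamma_0)=0$. So there is a first index $v$ with $G_v\ge\dot\gamma_0$, and $v\ge1$ because $G_0=0<\dot\gamma_0$. The same identity allows us to replace the constant $1$ in 2.5.3 by $r_v$:

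$$\Theta(\varepsilon)-\Theta(0)\ge N\sum_{u\ge0}\pi_u(r_u-r_v)(G_u-\dot\gamma_0). \tag{2.5.4}$$

By Lemmas 2.4.2 and 2.4.3, the two factors in parentheses are both nonpositive for $u<v$ and both nonnegative for $u\ge v$. Every term of 2.5.4 is therefore nonnegative. Hence $\Theta'(0)\ge0$, and $\dot H_t\ge0$ by 2.5.2.

For $t=0$, keep only the term $u=0$ of 2.5.4. Since $N\pi_0=1$ and $r_v\ge r_1$,

$$\Theta(\varepsilon)-\Theta(0)\ge\dot\gamma_0(r_1-1)
=\dot\gamma_0\,\frac{P(c_1-\varepsilon<S_1\le c_1)}{P(S_1>c_1)}.$$

The density of $S_1$ is positive, so $\Theta'(0)>0$. Q.E.D.

We can now pass from larger informations to the given one.

**Lemma 2.5.2:** If 2.5.1 holds, then $\dot\gamma_I(I)<0$.

**Proof:** We have $\Pi_t=\prod_{j<t}(1-1/H_j)$, with each $H_j>1$. By Lemma 2.5.1, $\dot\Pi_t\ge0$ for all $t$ and $\dot\Pi_1>0$.

The number $m_t$ depends on $\beta$ only through the barrier. So $\dot m_t\ge0$, by Lemma 2.4.1 and 2.5.1. Differentiating the first formula of Corollary 2.3.2 gives

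$$-\dot\gamma_I=\sum_t(\dot\pi_tm_t+\pi_t\dot m_t)\ \ge\ \sum_t\dot\pi_tm_t
=\sum_{t\ge1}\dot\Pi_t\,(m_t-m_{t-1})\ \ge\ \dot\Pi_1m_1>0 .$$

The rearrangement is permitted by Lemma 2.3.3 iv), and the last two inequalities use Lemma 2.4.1 ii). Q.E.D.

It remains to remove the assumption 2.5.1. This gives the main theorem.

**Theorem 2.5.3:** For every schedule, and in particular for the normal schedule 2.2.1,

$$\frac{\partial^2\gamma}{\partial I\,\partial\beta}(I,\beta)<0\qquad\text{for all }I>0,\ 0<\beta<1.$$

Consequently, if $I<I'$, then $\gamma(I,\beta)-\gamma(I',\beta)$ is strictly increasing in $\beta$.

**Proof:**

*Case I: $\omega$ is constant on some interval $[B,\infty)$.*

For $I\ge B$, the walk $S_t/s(I)$ does not depend on $I$. Hence $\gamma(I,\beta)/s(I)$ does not depend on $I$ there, and

$$\dot\gamma_I(I)=-\omega(B)\,\dot\gamma(I)<0\qquad(I\ge B).$$

Fix $\beta$, and suppose that $\dot\gamma_I\ge0$ somewhere. By continuity there is a largest such point $I^*$. Then $\dot\gamma$ is decreasing on $[I^*,\infty)$, so 2.5.1 holds at $I^*$. Lemma 2.5.2 gives $\dot\gamma_I(I^*)<0$, a contradiction.

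*Case II: an arbitrary schedule.*

Let $s^B$ equal $s$ on $(0,B]$, and put $s^B(I)=s(B)e^{-\omega(B)(I-B)}$ for $I>B$. This is a schedule covered by Case I. Call its index $\gamma^B$.

For $I<B$, the walks of the two schedules agree when $t\le B-I$. For all $t$ they differ by at most $s(I)\sqrt t$ in absolute mean. The denominator in 2.2.2 is at least one, so

$$|\gamma^B(I,\beta)-\gamma(I,\beta)|\le s(I)\sum_{t>B-I}\beta^t\sqrt t\ \longrightarrow\ 0\qquad(B\to\infty).$$

By Case I and this limit, $\gamma(I,\beta)-\gamma(I',\beta)$ is nondecreasing in $\beta$ whenever $I<I'$. Thus 2.5.1 holds at every $(I,\beta)$. Lemma 2.5.2 now gives the strict inequality. Q.E.D.

### 2.6. Consequences for the Optimal Strategy

From here on the schedule is 2.2.1. We need the behavior of $\gamma$ at the two ends of the range of $\beta$. For fixed $I$,

$$\gamma(I,\beta)=\beta s(I)/\sqrt{2\pi}+O(\beta^2)\qquad(\beta\to0), \tag{2.6.1}$$

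$$\gamma(I,\beta)=I^{-1/2}\,\Phi^{-1}(\beta)+o(1)\qquad(\beta\to1), \tag{2.6.2}$$

where $\Phi$ is the standard normal distribution function. For 2.6.1, the numerator in 2.2.2 is at most $\beta ES_1^++O(\beta^2)$ and the denominator is at least one. The rule that takes $\tau=2$ if $S_1>0$, and $\tau=1$ otherwise, gives the matching lower bound. Relation 2.6.2 is the theorem of Russo (2021).

With two sources of variance one, X is optimal exactly when $\mu_1-\mu_2$ is at least

$$\delta^\beta(I_1,I_2)=\gamma(I_2,\beta)-\gamma(I_1,\beta).$$

Theorem 2.5.3 and the two limits give the geometric-horizon form of Fahrenholtz's conjecture.

**Corollary 2.6.1:** If $I_1>I_2$, then $\delta^\beta(I_1,I_2)$ increases strictly and continuously from $0$ to $\infty$ as $\beta$ runs over $(0,1)$.

The next theorem covers any number of sources.

**Theorem 2.6.2:** Consider finitely many independent normal sources with a common known variance and independent, nondegenerate normal priors.

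i) Suppose source $i$ is optimal at $\beta$ and source $j$ is optimal at $\beta'>\beta$. Then either their priors are identical, or $I_j<I_i$ and $\mu_j<\mu_i$.

ii) The discount factors at which a given source is optimal form an interval, possibly empty.

iii) For any finite record of choices and observations, the discount factors at which every recorded choice was optimal form an interval, possibly empty.

**Proof:** Rescale so that the variance is one. In i) we have

$$\mu_i+\gamma(I_i,\beta)\ge\mu_j+\gamma(I_j,\beta),\qquad 
\mu_j+\gamma(I_j,\beta')\ge\mu_i+\gamma(I_i,\beta').$$

Adding these and applying Theorem 2.5.3 gives $I_j\le I_i$. If $I_j=I_i$, the two inequalities give $\mu_j=\mu_i$. If $I_j<I_i$, then $\gamma(I_j,\beta)>\gamma(I_i,\beta)$, and the first inequality gives $\mu_j<\mu_i$.

The difference of any two indices is monotone in $\beta$. So each comparison of two indices, at any stage of a record, holds on an interval of discount factors. The sets in ii) and iii) are intersections of such intervals. Q.E.D.

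Part ii) helps when the discount factor is known only to lie in a range. A choice that is optimal at both ends of the range is optimal throughout it.

Theorem 2.5.3 also bears on job-matching models such as that of Miller (1984). Suppose all sources start with the same prior. The first source tried is left as soon as $S_t\le\gamma(I)-\gamma(I+t)$, and this level rises with $\beta$ for every $t\ge1$. On the same observations, a more patient experimenter therefore leaves no later. Against a known alternative the effect of patience is the reverse.

The next theorem shows that the common variance cannot be dropped.

**Theorem 2.6.3:** Let two sources have known variances $\sigma_1^2<\sigma_2^2$. There are independent normal priors and discount factors $\beta_1<\beta_2<\beta_3$ at which the unique optimal first choices are Y, X and Y, in that order.

**Proof:** Give both means prior variance one. The index of X minus that of Y is $\mu_1-\mu_2+D(\beta)$, where

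$$D(\beta)=\sigma_1\gamma(\sigma_1^2,\beta)-\sigma_2\gamma(\sigma_2^2,\beta).$$

Since $\sigma s(\sigma^2)=(1+\sigma^2)^{-1/2}$, relation 2.6.1 gives $D(\beta_2)>0$ for some small $\beta_2$. By 2.6.1 and 2.6.2, $D$ tends to zero at both ends of $(0,1)$. Take $\mu_2-\mu_1=D(\beta_2)/2$. Q.E.D.

Finally we pass to continuous time. Observe a standard Wiener process with drift $\theta\sim N(0,u^2)$, and discount at rate $\rho>0$. The index is

$$\Gamma(u,\rho)=\sup_{\tau>0}\frac{E[\theta(1-e^{-\rho\tau})]}{E[1-e^{-\rho\tau}]}.$$

Up to a change of variables, this is the free boundary studied by Bather (1983), Chang and Lai (1987) and Yao (2006).

**Corollary 2.6.4:** For each $\rho$, $\Gamma(u,\rho)$ is a convex function of $u>0$.

**Proof:** Restrict $\tau$ to multiples of $\eta>0$. The paths between grid points supply only independent randomization, so the restricted supremum is

$$\eta^{-1/2}\gamma\big(1/(\eta u^2),\,e^{-\rho\eta}\big).$$

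Rounding any $\tau$ up to the grid shows that this tends to $\Gamma(u,\rho)$ as $\eta\to0$. Thus $\Gamma$ is nondecreasing in $u$. By Theorem 2.5.3, $\Gamma(u',\rho)-\Gamma(u,\rho)$ is nonincreasing in $\rho$ whenever $u<u'$.

Brownian scaling gives $\Gamma(u,\rho)=\sqrt\rho\,K(u/\sqrt\rho)$, where $K=\Gamma(\cdot,1)$. So the slope of a chord of $K$ does not decrease when both endpoints are multiplied by the same factor greater than one. The piecewise linear interpolant of $K$ on any geometric progression is therefore convex. As the ratio of the progression tends to one, these interpolants converge to $K$ at its continuity points. A monotone function that is convex on a dense subset of $(0,\infty)$ is convex. Q.E.D.

## 3. FIXED HORIZON

### 3.1. Background

This chapter treats two sources of variance one and exactly $n$ trials. Section 3.2 answers Fahrenholtz's question about the information. Section 3.3 records what we can prove about the dependence on $n$.

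Let $\delta=\mu_1-\mu_2$, and let $W^n(\delta,I_1,I_2)$ be the largest expected sum minus $n\mu_1$. Then $W^0=0$ and $W^n=\max(W_X^n,W_Y^n)$, where

$$\begin{aligned}
W_X^n&=E\,W^{n-1}(\delta+s(I_1)Z,\ I_1+1,\ I_2),\\
W_Y^n&=-\delta+E\,W^{n-1}(\delta+s(I_2)Z,\ I_1,\ I_2+1).
\end{aligned} \tag{3.1.1}$$

Fahrenholtz minimizes the sum. After the signs of the observations are changed, his source-differential function for unit variances is $\Delta^n=W_X^n-W_Y^n$. By his Theorem 2.6.7 and Corollary 2.6.8, $\Delta^n$ is strictly increasing in $\delta$ and has a unique zero $\delta^n(I_1,I_2)$.

### 3.2. Dependence on the Information

We first collect some properties of $W^n$. The convexity and monotonicity are special cases of results of Yu (2011).

**Lemma 3.2.1:** The function $W^n$ is continuous, convex in $\delta$, and nonincreasing in $I_1$. Moreover,

$$0\le W^n(\delta,I_1,I_2)-n\delta^-\le n\,(I_1^{-1}+I_2^{-1})^{1/2}. \tag{3.2.1}$$

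**Proof:** Always sampling the source of larger prior mean gives the lower bound. Revealing both true means gives the upper bound. The other statements follow by induction from 3.1.1, since $Ef(\delta+sZ)$ is nondecreasing in $s\ge0$ when $f$ is convex. Q.E.D.

If $\Delta^n$ decreased in $I_1$, as it does for $n=2$, then $\delta^n$ would increase in $I_1$. The following theorem shows that any given comparison of this kind can be reversed.

**Theorem 3.2.2:** Let $n\ge3$ and $0<I_1<I_1'$. For all sufficiently small $I_2>0$,

$$\delta^n(I_1,I_2)>\delta^n(I_1',I_2).$$

**Proof:** Let $I_2\to0$, so that $\sigma=s(I_2)\to\infty$. Constants $C$ depend only on $n$ and $I_1$. Define

$$f_m(z)=-z+(m-1)E(z+Z)^-.$$

The slope of $f_m$ lies in $[-m,-1]$, and $f_m$ increases strictly with $m$. Thus $f_n$ has a unique zero $z_n$, and $f_{n-1}(z_n)<0$. By 3.1.1 and 3.2.1,

$$|W_Y^m(\delta,I,I_2)-\sigma f_m(\delta/\sigma)|\le C\qquad(1\le m\le n,\ I\ge I_1). \tag{3.2.2}$$

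Since $W_X^m\ge0$, we have $W^m\le W_X^m+(W_Y^m)^+$. Substitute this repeatedly into the first line of 3.1.1, and use 3.2.2. With $S_j$ the walk 2.2.2 at information $I\ge I_1$, this gives

$$0\le W_X^n(\delta,I,I_2)\le\sum_{j=1}^{n-1}E\big(\sigma f_{n-1}(\delta/\sigma)+n|S_j|+C\big)^+. \tag{3.2.3}$$

The variables $S_j$ are normal with bounded variances. So the right side is $o(1/\sigma)$, uniformly for $\delta/\sigma$ in a small neighborhood of $z_n$.

For $z$ in that neighborhood, 3.2.2 and 3.2.3 give $\Delta^n(z\sigma,I_1',I_2)/\sigma\to-f_n(z)$. The limit changes sign at $z_n$. Hence $\delta^*=\delta^n(I_1',I_2)$ satisfies $\delta^*/\sigma\to z_n$.

Now put

$$d(y,J)=W^{n-1}(y,I_1,J)-W^{n-1}(y,I_1',J)\ge0 .$$

Choose $y$ so that X is optimal at $(y,I_1',1)$ with $n-1$ trials. Since $n-2\ge1$, relation 3.2.1 shows that the convex function $W^{n-2}(\cdot,I_1'+1,1)$ is not affine. Therefore

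$$\begin{aligned}
W^{n-1}(y,I_1,1)&\ge E\,W^{n-2}(y+s(I_1)Z,\ I_1'+1,\ 1)\\
&>E\,W^{n-2}(y+s(I_1')Z,\ I_1'+1,\ 1)=W^{n-1}(y,I_1',1).
\end{aligned}$$

By continuity, $\int d(y,1)\,dy>0$. With $\varphi$ the standard normal density, Fatou's lemma gives

$$\liminf_{I_2\to0}\ \sigma\,E\,d(\delta^*+\sigma Z,\ I_2+1)\ \ge\ \varphi(z_n)\int d(y,1)\,dy>0. \tag{3.2.4}$$

Subtract $\Delta^n(\delta^*,I_1',I_2)=0$ from $\Delta^n(\delta^*,I_1,I_2)$, and drop the term $-W_X^n(\delta^*,I_1',I_2)\le0$. This leaves

$$\Delta^n(\delta^*,I_1,I_2)\le W_X^n(\delta^*,I_1,I_2)-E\,d(\delta^*+\sigma Z,\ I_2+1).$$

By 3.2.3 and 3.2.4, the right side is negative for small $I_2$. Hence $\delta^n(I_1,I_2)>\delta^*$. Q.E.D.

The proof explains the reversal. Near the threshold, a vague source Y is worth trying now but almost never later. Learning about X has appreciable value only if Y is tried and turns out to be a close competitor. Uncertainty about X thus adds more to the value of sampling Y than to the value of sampling X.

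### 3.3. Dependence on the Number of Trials

The recursion for $\Delta^n$ settles the first question when the less known source cannot overtake the other in information during the first $n-1$ trials.

**Theorem 3.3.1:** If $n\ge1$ and $I_1-I_2\ge n-1$, then $\delta^{n+1}(I_1,I_2)\ge\delta^n(I_1,I_2)$.

**Proof:** We have $\Delta^1=\delta$. In our notation, Fahrenholtz's Theorem 2.4.1 reads

$$\Delta^{n+1}(\delta,I_1,I_2)=E\,\Delta^n(\delta+s(I_1)Z,I_1+1,I_2)^+-E\,\Delta^n(\delta+s(I_2)Z,I_1,I_2+1)^-.$$

We show by induction that $\Delta^{n+1}\le\Delta^n$ under the stated condition. For $n=1$ and $I_1\ge I_2$, convexity gives

$$\Delta^2-\Delta^1=E(\delta+s(I_1)Z)^--E(\delta+s(I_2)Z)^-\le0.$$

For $n\ge2$, both pairs of informations on the right of the recursion satisfy the condition for $n-1$. The recursion preserves order, which completes the induction. The zeros are then ordered as claimed. Q.E.D.

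We have not proved Fahrenholtz's fixed-horizon conjecture for $0<I_1-I_2<n-1$. The argument of Chapter 2 treats one source at a time, and the index theorem that permits this is not available for a fixed horizon.
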